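\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\mem}{\operatorname{mem}}
\newcommand{\pet}{\operatorname{pet}}
\newcommand{\lend}{{\vdash}}
\newcommand{\rend}{{\dashv}}

\begin{document}
\title{The Memory of Deterministic Policies for Temporal Logic Control Cannot Be Approximated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic policy that maximizes the probability of satisfying a linear temporal logic (LTL) task generally needs memory. Learning methods supply it through automata and tracking frontiers. This paper asks how many memory states a task really requires, in the worst case over finite Markov decision processes (MDPs). For tasks that depend only on the labels seen infinitely often, we give an exact formula. For general LTL, we prove that no algorithm computes the requirement, and that no algorithm approximates it within any constant factor. Specifically, for every $R\geq2$ there is a fixed $k$ such that it is undecidable whether $k$ memory states suffice in every MDP or at least $Rk$ are needed in some MDP. This holds already for tasks that ask for a finite pattern to recur, where randomized policies need no memory at all. In contrast, the memory of $\omega$-regular objectives in two-player games is known to be computable.
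\end{abstract}

\section{INTRODUCTION}

Reinforcement learning (RL) for a linear temporal logic (LTL) task is usually run on the product of an unknown Markov decision process (MDP) with an automaton \cite{Hahn2019,Bozkurt2020,Hasanbeig2019}. The automaton produces the rewards and also serves as the memory of the policy. Cai, Xiao, Li, Li and Kan \cite{Cai2021}, like Oura et al.\ \cite{Oura2020}, pointed out that a generalized B\"uchi automaton can be too small for this second role. A robot that must alternate between two targets may be unable to do so deterministically from the product state. The remedy in \cite{Cai2021} is a tracking frontier, which stores the accepting sets not yet visited in the current round.

Such constructions show that some amount of memory is sufficient, but not how much is necessary. Since the MDP is unknown at design time, the relevant quantity is the least number $\mem(\phi)$ of memory states with which a deterministic policy can attain the maximum probability of $\phi$ in every finite MDP. This work studies whether that number can be obtained from the task.

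\textbf{Related works:} A deterministic Rabin automaton for $\phi$ is always a sufficient memory \cite{Baier2008}, so $\mem(\phi)$ is finite and has a computable upper bound. For Muller objectives in MDPs, randomization removes the need for memory \cite{CAH2004}. Exact requirements have mainly been studied against an adversary. They were determined for Muller games in \cite{DJW1997} and for stochastic Muller games in \cite{Chatterjee2012}. Kopczy\'nski \cite{Kop2008} showed how to compute, for prefix-independent $\omega$-regular objectives, the smallest memory that is updated from labels alone. Casares and Ohlmann \cite{CO2025} settled the general question for games. Given a deterministic parity automaton, deciding whether $k$ memory states suffice in all two-player games (with uncolored edges, along which the memory is not updated) is in NP. For MDPs, Bouyer et al.\ \cite{BORV2023} characterized when a given label-driven memory is sufficient, and Dantam and Mayr \cite{DM2026} studied the cost of lifting policies from MDPs to games. None of these works determines $\mem(\phi)$, for which the memory update may depend on the MDP.

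\textbf{Contributions:} Our main result is that $\mem(\phi)$ cannot be approximated within any constant factor by any algorithm, whatever its running time (Theorem \ref{thm:main}). The result holds for tasks of the form $\square\lozenge\psi$, where $\psi$ describes a finite pattern. Stationary randomized policies are optimal for these tasks, so the difficulty comes entirely from requiring determinism. On the positive side, we determine $\mem(\phi)$ exactly for all Muller tasks (Theorem \ref{thm:muller}). This is the MDP counterpart of the formula in \cite{DJW1997}, and it applies to the surveillance tasks that motivated the tracking frontier.

\section{PRELIMINARIES}

\subsection{Labeled MDP}

A labeled MDP is a tuple $\mathcal{M}=(S,A,p_S,s_0,L)$ with finite sets $S$ of states and $A$ of actions, transition probabilities $p_S$, an initial state $s_0$, and a labeling $L:S\to\Sigma=2^{\Pi}$. The probabilistic labeled MDPs of \cite{Cai2021} are covered by taking pairs of a state and its observed label as states.

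Write $[k]=\{1,\ldots,k\}$. A \emph{deterministic policy with $k$ memory states} consists of an action function $S\times[k]\to A$ and an update function $S\times[k]\times S\to[k]$. The memory starts at $1$ and is updated after each transition. The policy is stationary if $k=1$.

An \emph{end component} (EC) is a nonempty set of state-action pairs that is closed under possible successors and whose graph is strongly connected. We use the following standard facts \cite[Ch.~10]{Baier2008}.
\begin{itemize}
\item Under any policy, the pairs taken infinitely often almost surely form an EC.
\item Every EC lies in a maximal EC (MEC), and distinct MECs have no common state.
\item For any state of an EC, some deterministic stationary policy stays in the EC and reaches that state almost surely.
\item Maximum reachability probabilities are attained by deterministic stationary policies.
\end{itemize}

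\subsection{Walks and LTL Tasks}

A labeled graph is a finite directed graph whose vertices carry letters of $\Sigma$. For $K\subseteq\Sigma^{+}$, a \emph{$K$-walk} is a walk whose label sequence is in $K$. The \emph{load} of a walk is the largest number of times it visits one vertex.

A task is a \emph{Muller task} if, for some $\mathcal{F}\subseteq2^{\Sigma}$, it holds exactly when the set of letters occurring infinitely often is in $\mathcal{F}$. These are the Boolean combinations of formulas $\square\lozenge\theta$ with $\theta$ propositional.

Suppose $K$ is definable in first-order logic over words. By Kamp's theorem \cite{Kamp1968}, one can compute an LTL formula $\psi_K$ that holds exactly on the infinite words with a prefix in $K$. We call $\square\lozenge\psi_K$ a \emph{recurrence task}. Muller tasks and recurrence tasks are prefix-independent.

We also use Hoffman's circulation theorem \cite[Thm.~11.2]{Schrijver2003}. Given integers $a\leq b$, a directed graph has an integer circulation with all edge values in $[a,b]$ if and only if $a\cdot\mathrm{out}(U)\leq b\cdot\mathrm{in}(U)$ for every vertex set $U$. Here $\mathrm{out}(U)$ and $\mathrm{in}(U)$ count the edges leaving and entering $U$.

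\section{Problem Statements}

A policy is \emph{optimal} for $\phi$ if it maximizes the probability of $\phi$ among all policies, including randomized and history-dependent ones.

\begin{defn}
The \emph{memory} $\mem(\phi)$ of an LTL task $\phi$ is the least $k$ such that every labeled MDP has an optimal deterministic policy with $k$ memory states.
\end{defn}

\begin{problem}\label{prob}
Given $\phi$, compute $\mem(\phi)$, or at least a sufficient number of memory states that exceeds $\mem(\phi)$ by no more than a constant factor.
\end{problem}

\begin{example}
Let $\phi=\square\lozenge r_1\wedge\square\lozenge r_2$, and let a central state be joined to one state labeled $r_1$ and one labeled $r_2$, as in \cite[Example~1]{Cai2021}. A deterministic stationary policy always leaves the center in the same direction, so $\mem(\phi)\geq2$. MDPs made of cycles through one center are the usual source of memory lower bounds.
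\end{example}

Section \ref{sec:ec} shows that such MDPs are the worst case for Muller tasks. Section \ref{sec:main} shows that Problem \ref{prob} is unsolvable in general.

\section{End Component Analysis\label{sec:ec}}

A \emph{controller} in an EC $E$ is a nonempty finite set of copies of states of $E$. Each copy specifies an action of $E$ and, for every possible successor state, a copy of that successor. A controller is thus a Markov chain. Its \emph{width} is the largest number of copies of one state. It is \emph{winning} if it satisfies $\phi$ almost surely from every copy. An EC is \emph{good} if it is the set of pairs taken infinitely often by some path satisfying $\phi$.

\begin{lem}\label{lem:glue}
Let $\phi$ be prefix-independent. If every good EC of $\mathcal{M}$ has a winning controller of width at most $k$, then $\mathcal{M}$ has an optimal deterministic policy with $k$ memory states.
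\end{lem}
\begin{IEEEproof}
Fix one such controller in each MEC that contains a good EC, and let $T$ be the set of states that have copies. No policy satisfies $\phi$ with probability above the maximum probability of reaching these MECs, which equals the maximum probability of reaching $T$. Use a deterministic stationary policy attaining this probability until $T$ is reached, and then follow the controller. The memory stores the index of the current copy among the copies of the current state.
\end{IEEEproof}

\subsection{Muller Tasks}

\begin{defn}
The \emph{petal number} $\pet(\mathcal{F})$ is the largest $d$ for which there are sets $D_1,\ldots,D_d\subseteq\Sigma$ with a common letter such that
\[
\bigcup_{i\in[d]}D_i\in\mathcal{F},\qquad \bigcup_{i\in I}D_i\notin\mathcal{F}\ \text{ for all }\emptyset\neq I\subsetneq[d].
\]
It is $1$ if there is no such $d$.
\end{defn}

\begin{thm}\label{thm:muller}
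The Muller task $\phi$ given by $\mathcal{F}$ satisfies $\mem(\phi)=\pet(\mathcal{F})$.
\end{thm}
\begin{IEEEproof}
\textbf{Lower bound:} Label a central state with the common letter, and let its $i$th action lead around a cycle with label set $D_i$. The task can be satisfied surely. A deterministic policy with fewer than $d$ memory states uses fewer than $d$ actions at the center, so it fails.

\textbf{Upper bound:} Let $E$ be a good EC, so its label set is in $\mathcal{F}$. Call an EC \emph{simple} if it has one action per state. Every pair $(s,a)\in E$ lies in a simple EC inside $E$. To see this, play $a$ at $s$, return to $s$ by a deterministic stationary policy, and keep the states reachable from $s$. Call two simple ECs adjacent if they share a state. Since $E$ is strongly connected, its simple ECs form a connected family.

Choose a connected family $\mathcal{B}$ of simple ECs in $E$ whose combined label set is in $\mathcal{F}$ and which has as few members as possible. Suppose $B_1,\ldots,B_d\in\mathcal{B}$ contain a state $s$. A spanning forest rooted at these members splits $\mathcal{B}$ into connected families $\mathcal{B}_i\ni B_i$. Their label sets $D_i$ all contain $L(s)$. For nonempty $I\subsetneq[d]$, the family $\bigcup_{i\in I}\mathcal{B}_i$ is connected and smaller than $\mathcal{B}$, so its label set is not in $\mathcal{F}$. Hence $d\leq\pet(\mathcal{F})$.

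Each member of $\mathcal{B}$ is an irreducible controller of width one. Two irreducible controllers $Z_1,Z_2$ with copies $z_1,z_2$ of the same state can be merged by redirecting every transition into $z_1$ to $z_2$, and conversely. A shortest path in $Z_i$ from $z_i$ to another copy is unchanged, while a shortest nonempty path to $z_i$ now ends at $z_{3-i}$. The merged controller is therefore irreducible. Merging all members of $\mathcal{B}$ gives an irreducible controller of width at most $\pet(\mathcal{F})$. It almost surely visits all its copies infinitely often, so it is winning. Lemma \ref{lem:glue} completes the proof.
\end{IEEEproof}

\subsection{Recurrence Tasks}

\begin{lem}\label{lem:walk}
Suppose every labeled graph that has a $K$-walk has one of load at most $k-1$. Then $\mem(\square\lozenge\psi_K)\leq k$.
\end{lem}
\begin{IEEEproof}
The graph of a good EC $E$ has a $K$-walk, and hence one of load at most $k-1$, say $v_0\ldots v_h$. Take one copy for each position of this walk, and one idle copy for each state of $E$. The idle copy of $v_0$ is position $0$, and the other idle copies follow a policy in $E$ that reaches $v_0$ almost surely. Position $j<h$ plays an action of $E$ that may lead to $v_{j+1}$, and moves to position $j+1$ if it does. Position $h$ plays any action of $E$. All remaining transitions lead to idle copies. The walk is almost surely completed infinitely often, so Lemma \ref{lem:glue} applies.
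\end{IEEEproof}

Uniformly random play in a MEC almost surely traverses each of its finite walks infinitely often. Hence recurrence tasks always have optimal stationary randomized policies.

\section{Inapproximability of the Memory\label{sec:main}}

We reduce from Post's correspondence problem, which is undecidable \cite{Post1946}. An instance is a pair of morphisms $\alpha,\beta:I^{*}\to\Delta^{*}$, with $I$ and $\Delta$ disjoint. It is solvable if $\alpha(x)=\beta(x)$ for some nonempty $x$.

The task will ask for traversals of the leaves of a tree of height $H$, in $m$ different orders. For every depth, it will also ask for one child of each node of that depth to be traversed slowly. If the instance is solvable, all $m$ orders fit on one tree, and some leaf is traversed slowly $H$ times. If it is unsolvable, the $m$ traversals cannot be aligned at any node. We use their disagreements to arrange that each vertex bears only $O(H/m)$ slow traversals.

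\subsection{Task Design}

Fix an integer $R\geq2$ and put
\begin{gather*}
m=5R,\quad \Omega=\{0,\ldots,m\}^{m^2},\quad \ell=m^3|\Omega|,\quad H=m^2\ell,\\
n=m^3+\sum_{d=0}^{H-1}13^{d},\quad W=(2m^2+1)n+1,\quad k=\frac{5HW}{m}.
\end{gather*}
These numbers do not depend on the instance.

\textbf{Rows:} We begin with the classical coding of an instance by two interleavings (cf.\ \cite{RS1959}). Consider the words $x_1\alpha(x_1)\cdots x_h\alpha(x_h)$ with $h\geq1$ and $x_j\in I$. Tag the $j$th letter from $I$, and likewise the $j$th letter from $\Delta$, with the \emph{residue} $j\bmod3$. Do the same for $\beta$. This gives two regular languages, and we fix a deterministic automaton for each.

Next, tag each letter with a state of each automaton. Let $U_\alpha$ consist of the words of the first language whose first state tags spell the run of the first automaton, with the second state tags arbitrary. Define $U_\beta$ symmetrically. Membership in either language depends only on the first letter, the last letter and the set of two-letter factors. Call the tagged letters from $I$ and $\Delta$ the $X$-letters and $Y$-letters, respectively. By construction,
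\begin{quote}
(P) the instance is solvable if and only if some $u\in U_\alpha$ and $v\in U_\beta$ have the same subsequence of $X$-letters and the same subsequence of $Y$-letters.
\end{quote}

For $i\in[m]$, an \emph{$i$-row} is a word
\[
\lend\;S_0\,G_1\,S_1\,G_2\cdots G_{m^3}\,S_{m^3}\;\rend .
\]
The \emph{separator} $S_g$ is the five-letter word $(g,1)\cdots(g,5)$. The \emph{slot} $G_g$ is a word of $U_\beta$ if $g\equiv i\pmod m$ and a word of $U_\alpha$ otherwise, with $g$ attached to each letter. Let $\Gamma$ be the alphabet of all rows, and let $E_i$ be the set of two-letter factors of $i$-rows. The $i$-rows are exactly the walks from $\lend$ to $\rend$ in the graph $(\Gamma,E_i)$, and this graph has no self-loops.

The letters of $\Gamma$ fall into $13$ \emph{classes}: $\lend$, $\rend$, the five positions in a separator, the three residues of $X$-letters, and the three residues of $Y$-letters. Two classes \emph{clash} if one consists of $X$-letters and the other of $Y$-letters.

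\textbf{Tours:} An \emph{address} is a word in $\Gamma^{H}$. A \emph{class vector} $c$ is a sequence of at most $H$ classes. An address \emph{has class $c$} if the classes of its first $|c|$ letters spell $c$. It is a \emph{port} for $c$ if it does not have class $c$ and, at the first place where the classes differ, they do not clash. It is \emph{safe} for $c$ if it has class $c$ or is a port for $c$. A port for $c$ is a port for every extension of $c$.

The \emph{$i$-steps} of level $j\in[H]$ are the triples
\[
\bigl(\eta\,\gamma\,\rend^{H-j},\ i,\ \eta\,\gamma'\,\lend^{H-j}\bigr),\qquad \eta\in\Gamma^{j-1},\ \gamma\gamma'\in E_i .
\]
The $i$-steps of level $0$ are $(\#,i,\lend^{H})$ and $(\rend^{H},i,\#)$. The alphabet $\Sigma$ has one letter for each address and each step, the letters $\#$ and $\$$, and unused letters that make its size a power of two.

A \emph{tour} is a word
\[
\#\;e_0\,\lambda_1^{n_1}\,e_1\,\lambda_2^{n_2}\cdots\lambda_h^{n_h}\,e_h\;\#,\qquad n_j\geq1,
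\]
where the $\lambda_j$ are addresses, $e_j$ is a step $(\lambda_j,i_j,\lambda_{j+1})$, and $\lambda_0=\lambda_{h+1}=\#$. The factor $\lambda_j^{n_j}$ is a \emph{stop}. It is \emph{long} if $n_j\geq W$, and it is a \emph{switch} if $i_{j-1}\neq i_j$.

A \emph{cell} of depth $d$ is a maximal run of consecutive stops whose addresses agree in their first $d$ letters. Such cells are delimited exactly by the steps of level at most $d$. The \emph{children} of a cell are the cells of depth $d+1$ inside it, and the letter of a child is the $(d+1)$st letter of its addresses. If a cell uses only $i$-steps, the letters of its children spell an $i$-row. A \emph{$c$-cell} is a cell of depth $|c|$ whose addresses have class $c$.

\begin{defn}
An \emph{$i$-survey} is a tour that uses only $i$-steps and has only long stops. For $|c|<H$, a \emph{$c$-test} is a tour such that
\begin{enumerate}
\item every switch has an address that is safe for $c$, and
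\item every $c$-cell has a child whose stops are all long and are not switches.
\end{enumerate}
In a $c$-test we fix one such child in every $c$-cell, and call this child and its stops \emph{marked}. The same terms are used for walks with these label sequences.
\end{defn}

\textbf{The task:} For $b=0,\ldots,m^2-1$, \emph{phase $b$} consists of the depths $d$ with $b\ell\leq d<(b+1)\ell$. Form a list of languages $P_1,\ldots,P_n$ by going through the phases in order. For each phase, list the languages of $i$-surveys for $i\in[m]$, and then the languages of $c$-tests for all $c$ whose length is in the phase. With $\Sigma_0=\Sigma\setminus\{\$\}$, put
\[
K=\$\,\Sigma_0^{*}P_1\,\Sigma_0^{*}P_2\cdots\Sigma_0^{*}P_n,\qquad \phi=\square\lozenge\psi_K .
\]
Stops and cells are delimited by letters from fixed sets, and $W$ is a constant. All conditions defining $K$ are therefore first-order, and $\phi$ is computable from the instance.

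\subsection{Solvable Instances}

\begin{lem}\label{lem:yes}
If the instance is solvable, there is an MDP with deterministic transitions in which $\phi$ can be satisfied, but not by a deterministic policy with fewer than $HW$ memory states.
\end{lem}
\begin{IEEEproof}
Take $u,v$ as in (P), and form one $i$-row for each $i$ by filling the slots with $u$ and $v$. In each slot, identify the $j$th $X$-letters of $u$ and $v$, and likewise the $j$th $Y$-letters. The rows then become linear orders $<_1,\ldots,<_m$ on one set $J$ of labeled positions. Positions whose classes do not clash are ordered alike by all $<_i$.

Build a graph with a vertex for each \emph{leaf} $x\in J^{H}$, labeled by its address, and a hub labeled $\#$. All these vertices have self-loops. Join a vertex labeled $\$$ to the hub in both directions. For each $i$, add a cycle from the hub through all leaves in the lexicographic order of $<_i$, and subdivide each of its edges by a vertex labeled with the corresponding $i$-step. The MDP has one action per edge and starts at the hub. Cycle $i$ carries an $i$-survey, and every survey is a $c$-test for all $c$. Hence $\phi$ can be satisfied.

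Consider a $c$-test in this graph, and let $y\in J^{|c|}$ have classes $c$. Let $N_y$ be the set of leaves extending $y$, which is an interval in each lexicographic order. We claim that the test enters $N_y$. Suppose it does not. A safe leaf outside $N_y$ first differs from $y$ at positions whose classes do not clash. It is therefore before $N_y$ in all $m$ orders or after $N_y$ in all of them. The test starts before $N_y$, and it remains before $N_y$, in the order currently followed, at every step and every switch. But it ends at the last leaf, a contradiction.

The test therefore has a $c$-cell inside $N_y$. The marked child of this cell follows one order from the first to the last leaf of $N_{yz}$, for some $z\in J$. It visits each of these leaves at least $W$ times.

Now take any $K$-walk. Start with the empty word $y$, and repeatedly extend $y$ to $yz$ using the test for the class vector of $y$. After $H$ extensions we reach a leaf at which $H$ different tests make a long stop. This leaf is visited at least $HW$ times with no $\$$ in between. If a deterministic policy had the same memory state at two of these visits, it would repeat the walk between them forever and never see $\$$ again. Thus a deterministic policy satisfying $\phi$ has at least $HW$ memory states.
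\end{IEEEproof}

\subsection{Rerouting the Surveys\label{subsec:route}}

We now work in an arbitrary labeled graph. The first lemma removes unnecessary repetitions.

\begin{lem}\label{lem:trim}
By deleting closed subwalks, a survey can be shortened to a survey of load at most $W$. Likewise, a $c$-test can be shortened to a $c$-test, with the inherited marks, that makes at most $mW$ marked visits and at most $2m^2$ other visits to each vertex.
\end{lem}
\begin{IEEEproof}
The letter $\#$ occurs twice. Give every other position of a $c$-test a tag as follows.
\begin{itemize}
\item In a marked stop, the tag is the index $i$ of the adjacent steps, together with the position within the stop, capped at $W$.
\item In an unmarked stop, it is the pair of indices of the adjacent steps, together with a bit. The bit says whether the current cell of depth $|c|$ has a marked child earlier in the walk.
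\item At a step, it is a special value if the step is inside a marked child. Otherwise it is the same bit, taken for the cell that the step leads into.
\end{itemize}
Suppose one vertex occurs twice with the same tag, and delete the closed walk between the occurrences. The result is a tour. A merged marked stop is still long and is not a switch. A merged unmarked stop is a switch only if the original stops were. A merged $c$-cell still has exactly one marked child. So the result is a $c$-test. Repeating this as long as possible gives the stated bounds. For a survey, use only the capped position as the tag.
\end{IEEEproof}

For the rest of this subsection and the next, fix an $i$-survey of load at most $W$ for each $i\in[m]$. Stops of these $m$ walks are regarded as distinct objects even when they share vertices.

For a class vector $c$, form a directed multigraph $\mathcal{N}_c$. Start from the $m$ surveys, viewed as disjoint paths. For each vertex of the graph whose label is a port for $c$, identify all its occurrences. A \emph{system} for $c$ is a family of $m$ edge-disjoint walks in $\mathcal{N}_c$ without repeated edges, called \emph{routes}. Route $r$ starts at the beginning of the $r$-survey and finishes at the end of some survey. Three properties are immediate.
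\begin{itemize}
\item Every route is a tour whose switches are at ports for $c$.
\item A $c$-cell of a survey contains no port, so it is either traversed entirely by one route or not used at all.
\item A system for $c$ is a system for every extension of $c$.
\end{itemize}

\begin{lem}\label{lem:cancel}
Let $F$ be a system for $c$. There are systems $F_0,\ldots,F_m$ for $c$, using only edges of $F$, such that each edge on a directed cycle of $F$ in $\mathcal{N}_c$ is missing from at least one $F_j$.
\end{lem}
\begin{IEEEproof}
Consider a strongly connected component of the graph formed by the edges of $F$. Each route meets it in at most one contiguous walk. Within the component, every nonempty proper vertex set $U$ therefore satisfies
\[
\mathrm{out}(U)\leq\mathrm{in}(U)+m\leq(m+1)\,\mathrm{in}(U).
\]
Hoffman's theorem gives an integer circulation with values in $[1,m+1]$ on the edges that lie on cycles, and $0$ elsewhere.

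An integer circulation $f$ with values in $[0,h]$ is a sum of $h$ circulations with values in $\{0,1\}$. Indeed, by integrality of flows, $f/h$ can be rounded up or down on each edge to an integer circulation $f'$, and then $f-f'$ has values in $[0,h-1]$. Hence the edges on cycles are covered by $m+1$ edge sets, each having equal in-degree and out-degree at every vertex. After one such set is deleted from $F$, the remaining edges still contain a system.
\end{IEEEproof}

We apply Lemma \ref{lem:cancel} at the end of each phase, with $\omega\in\Omega$ recording the choices. Define systems $F(\omega,c)$ for all $c$ whose length is a multiple of $\ell$. For the empty vector, take the $m$ surveys. If $c_0$ has length $b\ell$ and its extension $c_1$ has length $(b+1)\ell$, regard $F(\omega,c_0)$ as a system for $c_1$. Let $F(\omega,c_1)$ be the system numbered $\omega_{b+1}$ given by Lemma \ref{lem:cancel}. With the numbering fixed once for each system and class vector, $F(\omega,c_0)$ depends only on $\omega_1,\ldots,\omega_b$.

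Let $p$ be a stop of a survey whose address has classes $c_0$ and $c_1$ of these lengths. Call $p$ \emph{alive} at $(b,\omega)$ if it lies on a route of $F(\omega,c_0)$. Call it \emph{exposed} at $(b,\omega)$ if, in addition, the edge entering $p$ lies on a cycle of $F(\omega,c_0)$ in $\mathcal{N}_{c_1}$.

\begin{lem}\label{lem:exposed}
Each stop is exposed at no more than $(m+1)|\Omega|$ pairs $(b,\omega)$.
\end{lem}
\begin{IEEEproof}
Choose $\omega$ uniformly, and let $a_b$ be the probability that the stop is alive at $(b,\omega)$. A stop that is not alive never becomes alive again. Exposure at $(b,\omega)$ is independent of $\omega_{b+1}$, and at least one of the $m+1$ values of $\omega_{b+1}$ removes an exposed stop. The probability of exposure is thus at most $(m+1)(a_b-a_{b+1})$. Summing over $b$ proves the claim.
\end{IEEEproof}

\subsection{Unsolvable Instances}

Fix a phase $b$, an element $\omega\in\Omega$, and a class vector $c_0$ of length $b\ell$. Let $\pi,\pi'$ be routes of $F(\omega,c_0)$, possibly equal, and let $c$ extend $c_0$ with $|c|$ in phase $b$.

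A \emph{$c$-contact} of $(\pi,\pi')$ is a pair $(p,q)$ of stops of class $c$, with $p$ on $\pi$ and $q$ on $\pi'$, that belong to different surveys and share a vertex. Such stops have the same address. A \emph{$c$-gap} is the part of $\pi'$ strictly between two successive stops that occur as second members of $c$-contacts. Stops on a route are ordered along that route.

\begin{lem}\label{lem:gap}
Suppose the instance is unsolvable. Let $w$ be a $c$-cell of $\pi$. Assume that every child of $w$ contains the first member of a $c$-contact of $(\pi,\pi')$, and that every child of $w$ contains a stop that is not exposed at $(b,\omega)$. Then there are stops $q_-<q_+$ on $\pi'$ and $m^2$ distinct $c$-gaps between them with the following properties.
\begin{enumerate}
\item Each of these gaps contains an entire child of a $c$-cell. Each of its two bounding stops is in contact with a stop of $w$ outside the first and last children of $w$.
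\item For every $c$-contact $(p,q)$, if $p$ is before $w$ then $q\leq q_-$, and if $p$ is after $w$ then $q\geq q_+$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
In this proof, the letter and the class of a stop refer to position $|c|+1$ of its address.

Suppose two contacts $(p,q)$ and $(\tilde p,\tilde q)$ satisfy $p<\tilde p$ and $\tilde q<q$. We claim that
\begin{quote}
(N) no child of $w$ strictly between $p$ and $\tilde p$ has a class that differs from, and does not clash with, the classes of both $p$ and $\tilde p$.
\end{quote}
If $z$ were such a child, the addresses of $p$ and $\tilde p$ would be ports for every class vector that begins with $c$ followed by the class of $z$. Following $\pi$ from $p$ to $\tilde p$ and then $\pi'$ from $\tilde q$ to $q$ would give a closed walk in each corresponding multigraph. All stops of $z$ would be exposed, contrary to the assumption.

For $0\leq g\leq m^3$, choose a contact $(p_g,q_g)$ with $p_g$ in the middle child of separator $g$ of $w$. On each side of that child are two more separator children. They have distinct classes, and these classes clash with nothing. By (N), every contact $(p,q)$ satisfies
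\begin{equation}\label{eq:anchor}
\begin{aligned}
p\text{ is before separator }g\text{ of }w&\ \Rightarrow\ q\leq q_g,\\
p\text{ is after separator }g\text{ of }w&\ \Rightarrow\ q\geq q_g.
\end{aligned}
\end{equation}
The $q_g$ have distinct letters, so $q_0<q_1<\cdots<q_{m^3}$. Property 2) holds with $q_-=q_0$ and $q_+=q_{m^3}$. Moreover, if a contact $(p,q)$ has $q_{g-1}<q<q_g$, then $p$ is in slot $g$ of $w$ or in one of the two adjacent separators.

Let $w$ belong to the $i$-survey, and consider any of the $m^2$ slot indices $g\equiv i\pmod m$. It suffices to find, strictly between $q_{g-1}$ and $q_g$, a child of a $c$-cell of $\pi'$ that has no contact. The gap containing that child then satisfies 1).

If $q_{g-1}$ and $q_g$ lie in different $c$-cells, take the last child of the cell of $q_{g-1}$. Its letter is $\rend$, so it has no contact.

Otherwise they lie in one $c$-cell $w'$. Suppose that every child in slot $g$ of $w'$ has a contact. Write $a\sim a'$ if the $a$th $X$-child of slot $g$ of $w$ has a contact with the $a'$th $X$-child of slot $g$ of $w'$. By (\ref{eq:anchor}) and equality of letters, each of these children is related to at least one child on the other side. Also, $a\sim a'$ implies $a\equiv a'\pmod3$. Between two $X$-children whose indices differ by at least two, there is an $X$-child whose residue differs from both. Hence (N) gives
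\begin{equation}\label{eq:mono}
a\sim a',\quad \tilde a\sim\tilde a',\quad \tilde a'<a'\quad\Rightarrow\quad \tilde a\leq a+1 .
\end{equation}

We show that $a\sim a'$ implies $a=a'$. First, $a'\geq a$ by induction on $a$. For $a\leq2$ this follows from the residues. For $a\geq3$, take $a-2\sim e$. Then $a'\geq e\geq a-2$ by (\ref{eq:mono}) and induction, and the residues give $a'\geq a$. Second, $a\geq a'$ by induction on $a'$, the case $a'=1$ being trivial. For $a'\geq2$, take $e\sim a'-1$. Then $a+1\geq e\geq a'-1$ by (\ref{eq:mono}) and induction, and the residues give $a\geq a'$.

The two slots thus have the same subsequence of $X$-letters. The same argument applies to $Y$-letters. Slot $g$ of $w$ is in $U_\beta$. Since $(p_g,q_g)$ is a contact, $w'$ belongs to a different survey, so its slot $g$ is in $U_\alpha$. By (P) the instance is solvable, a contradiction.
\end{IEEEproof}

Lemma \ref{lem:gap} provides a place for a mark whenever no child of $w$ is suitable. This allows all tests to be constructed together.

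\begin{lem}\label{lem:tests}
Suppose the instance is unsolvable. Then there are $c$-tests for all $c$ with $|c|<H$, using only edges of the $m$ surveys, that together make at most $4HW/m$ marked visits to each vertex.
\end{lem}
\begin{IEEEproof}
\textbf{Construction:} In each phase, assign $m^2$ depths to every pair $(\omega,r)\in\Omega\times[m]$. This uses all $\ell$ depths. Let $|c|$ be a depth of phase $b$ assigned to $(\omega,r)$, and let $c_0$ be the prefix of $c$ of length $b\ell$. The $c$-test follows route $r$ of $F(\omega,c_0)$, which we call $\pi$.

For a cell $z$ of $\pi$ inside a $c_0$-cell, let $Q(z)$ be the set of routes $\pi'$ of this system such that $z$ contains the first member of a $c_0$-contact of $(\pi,\pi')$. Treat the depths in increasing order. At each $c$-cell $w$ of $\pi$, apply the first rule that fits.

\emph{Rule 1.} If a child $z$ has $Q(z)=\emptyset$ or $Q(z)\subsetneq Q(w)$, mark one such child.

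\emph{Rule 2.} If all stops of some child are exposed at $(b,\omega)$, mark one such child.

\emph{Rule 3.} Otherwise choose $\pi'\in Q(w)$. Lemma \ref{lem:gap} applies and gives $m^2$ disjoint gaps. Fewer than $m^2$ gaps have been chosen for cells containing $w$ at earlier depths of phase $b$ assigned to $(\omega,r)$. Choose a gap that contains none of these. Let $q<\tilde q$ be its bounding stops, and let $p,\tilde p$ be stops of $w$ in contact with them as in property 1). The test leaves $\pi$ at a vertex shared by $p$ and $q$, follows $\pi'$ through the gap, and returns to $\pi$ at a vertex shared by $\tilde q$ and $\tilde p$. It then continues to the end of $w$.

Every $c$-cell created by this detour has an entire child inside the gap. If $q$ and $\tilde q$ lie in one $c$-cell, this is property 1). If not, the gap contains the last child of the cell of $q$, the first child of the cell of $\tilde q$, and all cells in between. Mark one such child in each created $c$-cell.

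Marked children are cells of surveys, so their stops are long and are not switches. Every switch is at a port for $c_0$ or at an address of class $c$. The constructed walk is therefore a $c$-test.

\textbf{Gaps are not reused:} Fix $b,\omega,c_0,\pi$ and $\pi'$. We claim that Rule 3, applied to cells of $\pi$, marks each stop of $\pi'$ at most once. Suppose a stop is marked in the gap $B$ chosen for a $c$-cell $w$, and in the gap $\hat B$ chosen for a different $\hat c$-cell $\hat w$, where $|c|\leq|\hat c|$. The stop has both classes, so $\hat c$ extends $c$. Every $\hat c$-contact is then a $c$-contact, and hence $B\subseteq\hat B$.

The bounding stops of $\hat B$ are in contact with $\hat w$. If $\hat w$ were before $w$, property 2) would put both at or before $q_-$. If $\hat w$ were after $w$, it would put both at or after $q_+$. Either case contradicts $B\subseteq\hat B$. So $\hat w$ lies inside $w$, and then $B\subseteq\hat B$ contradicts the choice in Rule 3.

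\textbf{Counting:} Fix a vertex $v$, and let $\mu(p)$ be the number of visits to $v$ made by a stop $p$. The sum of $\mu$ is at most $W$ over one survey, and at most $mW$ over all surveys. All stops through $v$ have the same address, so only one $c_0$ per phase is relevant. Fix $(b,\omega)$.

A stop lies on at most one route $\pi'$, and there are $m$ choices of $\pi$. Rule 3 therefore marks it at most $m$ times and contributes at most $m^2W$ marked visits to $v$.

Rules 1 and 2 mark a stop only if it is alive, and only at the $m^2$ depths assigned to $\omega$ and its own route. There are two cases.

\textbf{Case 1:} The alive stops through $v$ all belong to one survey. Then the two rules contribute at most $m^2W$.

\textbf{Case 2:} They belong to at least two surveys. Then each such stop $p$ is in a contact, so $Q$ is nonempty on every cell under consideration that contains $p$. These sets decrease with the depth, and they decrease strictly whenever Rule 1 marks $p$. Hence Rule 1 marks $p$ at most $m$ times and contributes at most $m^2W$ in total. Rule 2 contributes at most $m^2\mu(p)$ for each exposed $p$.

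Sum over the $m^2|\Omega|$ pairs $(b,\omega)$, using Lemma \ref{lem:exposed} for the last contribution. The number of marked visits to $v$ is at most
\[
m^2|\Omega|\cdot2m^2W+(m+1)|\Omega|\cdot m^2\cdot mW\leq4m^4|\Omega|W .
\]
This equals $4HW/m$, since $H=m^5|\Omega|$.
\end{IEEEproof}

\subsection{Main Result}

\begin{thm}\label{thm:main}
For every integer $R\geq2$ there are an integer $k$ and an algorithm that maps each instance of Post's correspondence problem to a recurrence task $\phi$ such that the following hold.
\begin{enumerate}
\item If the instance is unsolvable, then $\mem(\phi)\leq k$.
\item If the instance is solvable, then $\mem(\phi)\geq Rk$. Moreover, in some MDP with deterministic transitions the maximum probability of $\phi$ is one, while every deterministic policy with fewer than $Rk$ memory states has probability zero.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Since $HW=Rk$, part 2) is Lemma \ref{lem:yes}. For part 1), by Lemma \ref{lem:walk} it suffices to show that every labeled graph with a $K$-walk has one of load at most $k-1$.

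Take a $K$-walk and shorten its surveys and tests by Lemma \ref{lem:trim}. Replace each of the $n$ connecting pieces by a shortest one avoiding $\$$, which visits each vertex at most once. Apart from marked visits, each vertex is then visited at most
\begin{equation}\label{eq:overhead}
m^3W+(2m^2+1)n=(m^3+1)W-1\leq HW/m-1
\end{equation}
times. It remains to bring the number of marked visits to each vertex down to $4HW/m$.

\textbf{Case 1:} No vertex occurs in tests of two different phases. At each depth, only the test whose class vector matches the label of a vertex can mark it. A vertex thus receives at most $\ell\cdot mW=HW/m$ marked visits.

\textbf{Case 2:} Some vertex occurs in tests of two different phases. The walk between these occurrences is closed, avoids $\$$, and contains an $i$-survey for every $i$. Apply Lemma \ref{lem:tests} to these $m$ surveys, and shorten the resulting tests by Lemma \ref{lem:trim}, which adds no marked visits. All these surveys and tests lie on the vertices of the closed walk. The closed walk is reached from a vertex labeled $\$$ without passing another $\$$. Hence the surveys and tests can be joined by shortest connecting pieces into a $K$-walk, with the same $m$ surveys used in every phase. This walk satisfies (\ref{eq:overhead}) and makes at most $4HW/m$ marked visits to each vertex.

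In both cases the load is at most $5HW/m-1=k-1$.
\end{IEEEproof}

\begin{cor}
There is no constant $\rho\geq1$ for which an algorithm computes, from an LTL task $\phi$, an integer $a$ with $\mem(\phi)\leq a\leq\rho\cdot\mem(\phi)$. Furthermore, there is a fixed $k$ for which it is undecidable whether $\mem(\phi)\leq k$.
\end{cor}
\begin{IEEEproof}
Apply Theorem \ref{thm:main} with $R>\rho$. The instance is solvable if and only if $a\geq Rk$, and also if and only if $\mem(\phi)>k$.
\end{IEEEproof}

By part 2) of Theorem \ref{thm:main}, the corollary remains true if policies are only required to be $\varepsilon$-optimal, for any $\varepsilon<1$. It also remains true if only MDPs with deterministic transitions are considered.

\section{Case Studies}

We evaluate Theorem \ref{thm:muller} on two common families of tasks.

\textbf{(1) Surveillance:} Let $\phi=\bigwedge_{i=1}^{f}\square\lozenge r_i$. If a union of label sets satisfies the task, then so does the union of at most $f$ of them. The sets $D_i=\{\emptyset,\{r_i\}\}$ show that $f$ can be needed. Hence $\mem(\phi)=f$, and the classical round-robin counter is optimal. A constraint $\square\lnot\mathtt{Obs}$ does not change this value, since one may make obstacles absorbing and require $\lozenge\square\lnot\mathtt{Obs}$ instead. The three-base task of \cite{Cai2021} thus needs exactly three memory states. A tracking frontier ranges over subsets of the $f$ targets. Its additional states may help in shaping rewards, but determinism does not require them.

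\textbf{(2) Request and response:} Let $\phi=\bigwedge_{i=1}^{f}(\square\lozenge q_i\rightarrow\square\lozenge r_i)$, and suppose a union of label sets satisfies it. If no set contains a response $r_i$, then no request occurs and any one set satisfies the task. Otherwise start from a set containing a response. While some request is unanswered, add a set containing its response. At most $f$ sets are used, so $\mem(\phi)\leq f$. Putting all requests in the common letter gives equality. Against an adversary, the same conditions require $f!$ memory states \cite{DJW1997}. Thus the memory in games, although computable, can be far from the memory in MDPs.

\section{Conclusion}

The memory that deterministic policies need for maximum satisfaction probability has an exact formula for Muller tasks. For general LTL, and already for recurrence tasks, it cannot be computed or approximated within any constant factor. Any algorithm that derives a sufficient memory size from the task alone must therefore overshoot by an arbitrarily large factor on some tasks. This concerns the worst case over environments and does not prevent synthesis in a given MDP. Our threshold $k$ is very large, and the gap $R$ grows slowly with it. We do not know the smallest undecidable threshold, whether a polynomial approximation is computable, or whether a similar result holds for randomized policies and general LTL.

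\begin{thebibliography}{99}
\bibitem{Hahn2019} E.~M. Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, and D.~Wojtczak, ``Omega-regular objectives in model-free reinforcement learning,'' in \emph{Proc. TACAS}, 2019.
\bibitem{Bozkurt2020} A.~K. Bozkurt, Y.~Wang, M.~M. Zavlanos, and M.~Pajic, ``Control synthesis from linear temporal logic specifications using model-free reinforcement learning,'' in \emph{Proc. ICRA}, 2020.
\bibitem{Hasanbeig2019} M.~Hasanbeig, Y.~Kantaros, A.~Abate, D.~Kroening, G.~J. Pappas, and I.~Lee, ``Reinforcement learning for temporal logic control synthesis with probabilistic satisfaction guarantees,'' in \emph{Proc. CDC}, 2019.
\bibitem{Cai2021} M.~Cai, S.~Xiao, B.~Li, Z.~Li, and Z.~Kan, ``Reinforcement learning based temporal logic control with maximum probabilistic satisfaction,'' in \emph{Proc. ICRA}, 2021, arXiv:2010.06797.
\bibitem{Oura2020} R.~Oura, A.~Sakakibara, and T.~Ushio, ``Reinforcement learning of control policy for linear temporal logic specifications using limit-deterministic generalized B\"uchi automata,'' \emph{IEEE Control Syst. Lett.}, vol.~4, no.~3, 2020.
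\bibitem{Baier2008} C.~Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{CAH2004} K.~Chatterjee, L.~de~Alfaro, and T.~A. Henzinger, ``Trading memory for randomness,'' in \emph{Proc. QEST}, 2004.
\bibitem{DJW1997} S.~Dziembowski, M.~Jurdzi\'nski, and I.~Walukiewicz, ``How much memory is needed to win infinite games?'' in \emph{Proc. LICS}, 1997.
\bibitem{Chatterjee2012} K.~Chatterjee, ``The complexity of stochastic M\"uller games,'' \emph{Inf. Comput.}, vol.~211, 2012.
\bibitem{Kop2008} E.~Kopczy\'nski, ``Half-positional determinacy of infinite games,'' Ph.D. dissertation, University of Warsaw, 2008.
\bibitem{CO2025} A.~Casares and P.~Ohlmann, ``The memory of $\omega$-regular and $\mathrm{BC}(\Sigma^0_2)$ objectives,'' arXiv:2502.05840, 2025.
\bibitem{BORV2023} P.~Bouyer, Y.~Oualhadj, M.~Randour, and P.~Vandenhove, ``Arena-independent finite-memory determinacy in stochastic games,'' \emph{Log. Methods Comput. Sci.}, vol.~19, no.~4, 2023.
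\bibitem{DM2026} M.~Dantam and R.~Mayr, ``Mean-payoff-parity and lifting strategies from MDPs to 2-player stochastic games,'' in \emph{Proc. CONCUR}, 2026.
\bibitem{Kamp1968} H.~Kamp, ``Tense logic and the theory of linear order,'' Ph.D. dissertation, University of California, Los Angeles, 1968.
\bibitem{Schrijver2003} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Post1946} E.~L. Post, ``A variant of a recursively unsolvable problem,'' \emph{Bull. Amer. Math. Soc.}, vol.~52, 1946.
\bibitem{RS1959} M.~O. Rabin and D.~Scott, ``Finite automata and their decision problems,'' \emph{IBM J. Res. Dev.}, vol.~3, 1959.
\end{thebibliography}

\end{document}
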